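# Closedness of Mixed Integer Hulls with Several Conic Constraints: One Lorentz Cone Is Decidable, Two Are Not

Claude

*Autonomous unpublished manuscript*

## Summary

Morán and Dey [1, 2] characterized when the mixed integer hull of one rational Lorentz cone constraint is closed, and gave a polynomial time test. Their characterization allows no side constraints. For intersections, the journal version [2] gives sufficient conditions in the pure integer case.

We study sets defined by rational linear constraints together with $q$ rational Lorentz cone constraints. We characterize closedness when $q=1$ and when all variables are integer. We then show that relaxing either restriction by one step makes closedness undecidable.

| Class | Deciding closedness |
|---|---|
| One cone, any linear equations, a fixed number of linear inequalities | polynomial time |
| One cone, any linear constraints | coNP-complete |
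| Two cones, with linear constraints | undecidable, even in a fixed dimension |
| No continuous variables, any number of cones | decidable; polynomial time in fixed dimension |
| One continuous variable, any number of cones | undecidable, even in a fixed dimension |

The first row contains the algorithm of [1] as a special case. Feasibility is decidable in every row [6], so the undecidability is not inherited from feasibility, which is undecidable for nonconvex quadratic constraints [5].

## Notation and Definitions

### Second order conic mixed integer sets

Let $n=n_1+n_2$ and $\Lambda=\mathbb Z^{n_1}\times\mathbb R^{n_2}$, and let $\pi$ be the projection onto the first $n_1$ coordinates. For $m\ge2$, let $\mathbf L^m=\{u\in\mathbb R^m: \|(u_1,\dots,u_{m-1})\|\le u_m\}$. Given rational data, put

$$K=\{z\in\mathbb R^n: Gz\ge h,\ A_iz-b_i\in\mathbf L^{m_i}\ (i=1,\dots,q)\},\qquad \mathcal P=K\cap\Lambda,$$

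$$R=\{d\in\mathbb R^n: Gd\ge0,\ A_id\in\mathbf L^{m_i}\ (i=1,\dots,q)\}.$$

- The matrix $G$ has $k$ rows, and $G_J$ consists of the rows in $J$. An equation is a pair of opposite rows.
- If $K\neq\emptyset$, then $R$ is its recession cone.
- Conic constraint $i$ is *active* at $p$ if $A_ip-b_i\in\partial\mathbf L^{m_i}$.

We repeatedly use the following property of the Lorentz cone:

$$u,u'\in\mathbf L^m,\ \ u+u'\in\partial\mathbf L^m\quad\Longrightarrow\quad u,u'\in\mathbb R_+(u+u').\tag{1}$$

### Faces and directions

**Definition 1 (Lattice subspace).** A linear subspace $W\subseteq\mathbb R^n$ is a *lattice subspace* if $W\cap\Lambda$ spans it. Equivalently, $\pi W$ is rational. Every rational subspace is a lattice subspace.

**Definition 2 (Face directions).** For $p\in K$, let $T(p)$ be the set of $v$ such that $p\pm\varepsilon v\in K$ for some $\varepsilon>0$. By (1), this is the subspace defined by

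$$G_jv=0\ \text{ if }G_jp=h_j,\qquad A_iv\in\mathbb R(A_ip-b_i)\ \text{ if } i\text{ is active at }p.\tag{2}$$

**Definition 3 (Attained directions).** For $z\in\mathcal P$, let
$$U(z)=\{d\in R: d\in\operatorname{span}(\Lambda\cap T(z+d))\}.$$

Every $d\in R$ lies in $T(z+d)$. Hence $d\in U(z)$ whenever $T(z+d)$ is a lattice subspace.

## Preliminary Results

### Rays of mixed integer hulls

Dey and Morán [3] proved that the integer hull of a line-free closed convex set is closed exactly when it contains the same directions of rays at all of its integer points. An earlier study of closedness, for polyhedra, is [4]. Propositions 1–3 adapt the criterion of [3] to our setting. They serve only as tools, and we prove them for completeness.

**Proposition 1.** *For $z\in\mathcal P$, we have $U(z)=\{d: z+td\in\operatorname{conv}\mathcal P\text{ for all }t\ge0\}$.*

**Proposition 2.** *There are finitely many points $z_j\in\mathcal P$ and lattice subspaces $V_j\subseteq T(z_j)$ such that $\mathcal P\subseteq\bigcup_j(z_j+V_j)$.*

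**Proposition 3.** *With $V_j$ as in Proposition 2, the following are equivalent.*

1. *$\operatorname{conv}\mathcal P$ is closed.*
2. *$U(z)$ is the same for all $z\in\mathcal P$.*
3. *$R\cap V_j\subseteq U(z)$ for all $j$ and all $z\in\mathcal P$.*

### A single active cone

One active cone can obstruct a ray only at its apex, whichever linear constraints are active.

**Proposition 4.** *Let $z\in\mathcal P$ and $d\in R\setminus U(z)$, and suppose that at most one conic constraint is active at $z+d$. Then exactly one is active, say constraint $i$. Moreover, $A_iz=b_i$ and $A_id\in\partial\mathbf L^{m_i}\setminus\{0\}$.*

## Main Results

### 1. Characterization for one cone and a polyhedron

Let $q=1$, and write the conic constraint as $Az-b\in\mathbf L^m$. For $J\subseteq\{1,\dots,k\}$, define

$$W_J=\ker G_J,\qquad C_J=A(W_J\cap\ker\pi),\qquad D_J=\{Ad: d\in W_J,\ Gd\ge0,\ (Ad)_m=1\}.$$

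Thus $C_J$ is a rational subspace and $D_J$ is a rational polyhedron.

**Theorem 1.** *Let $q=1$. Then $\operatorname{conv}\mathcal P$ fails to be closed if and only if some $J$ satisfies all of the following.*

- *(i) There is $z\in\Lambda$ with $Az=b$, $Gz\ge h$ and $G_Jz=h_J$.*
- *(ii) $D_J$ meets both $\operatorname{int}\mathbf L^m$ and the complement of $\mathbf L^m$.*
- *(iii) $\dim(\operatorname{span}D_J+C_J)\ge\dim C_J+2$.*
- *(iv) If $\dim D_J=1$, the two points of $\operatorname{aff}D_J\cap\partial\mathbf L^m$ are not rational.*

**Remark.** For $k=0$, conditions (ii)–(iv) give the case distinction of [1, Theorem 1]. Condition (i) becomes $b\in A\Lambda$, whereas the statement in [1] tests only whether $b$ is in the range of $A$. The lattice condition is needed: by Theorem 1, the set $\{u\in\mathbb Z^2:\sqrt2|u_1|\le u_2-\frac12\}$ has a closed hull.

### 2. Checking closedness for one cone

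**Theorem 2.** *For $q=1$, deciding whether $\operatorname{conv}\mathcal P$ is closed is coNP-complete. For each fixed $\kappa$, it can be decided in polynomial time if the linear constraints consist of any number of equations and at most $\kappa$ inequalities. Here $n_1$, $n_2$ and $m$ are part of the input.*

### 3. Pure integer intersections

Let $I(z)=\{i:A_iz=b_i\}$. An *irrational boundary vector* is a vector of $\partial\mathbf L^m$ that is not a real multiple of a rational vector.

**Theorem 3.** *Let $n_2=0$ and let $q$ be arbitrary. Then $\operatorname{conv}\mathcal P$ fails to be closed if and only if there are $z,z'\in\mathcal P$ and $d\in R$ such that*

- *$A_id$ is an irrational boundary vector for some $i\in I(z)$, and*
- *$A_jd=0$ for every $j\in I(z')$.*

*This condition is decidable. For fixed $n$, it is decidable in polynomial time.*

**Remark.** Theorem 3 of [1] announces a polynomial time test for pure integer intersections in variable dimension, while [2] gives sufficient conditions. The hard instances in our Theorem 2 are pure integer, and a linear inequality $\ell\ge0$ can be written as $(0,\ell)\in\mathbf L^2$. An exact polynomial time test in variable dimension would therefore imply P = NP.

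### 4. Undecidability

**Theorem 4.** *The instances for which $\operatorname{conv}\mathcal P$ is not closed form a recursively enumerable set. There is a constant $c$ such that closedness is $\Pi^0_1$-complete under many-one reductions, and hence undecidable, on each of the following classes of instances with $n+k+\sum_i m_i\le c$:*

- *(a) instances with $q=2$, even if deleting either conic constraint gives a set with a closed hull;*
- *(b) instances with $n_2=1$.*

Theorems 2 and 3 show that the values $q=2$ and $n_2=1$ cannot be lowered. The two classes are separate: (a) uses linear inequalities and many continuous variables, and (b) uses many cones. We do not settle the case where $q=2$ and $n_2=1$ hold together, or the case of two cones without linear inequalities.

## Proofs

### 0. Preliminary results

**Proof of Proposition 1.** Suppose that the ray lies in $\operatorname{conv}\mathcal P$. Then $d\in R$. Write $z+d=\sum_l\mu_lp_l$ as a convex combination of points of $\mathcal P$ with positive weights. Both $p_l-(z+d)$ and $d$ lie in $T(z+d)$, so $p_l-z\in\Lambda\cap T(z+d)$. Since $d=\sum_l\mu_l(p_l-z)$, we get $d\in U(z)$.

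Conversely, let $0\ne d\in U(z)$. Choose a basis of $\operatorname{span}(\Lambda\cap T(z+d))$ in $\Lambda$, and let $\Gamma$ be the lattice it generates. Let $Y$ be the smallest subspace that contains $d$ and is spanned by vectors of $\Gamma$. There is a neighborhood $O$ of $0$ in $Y$ with $z+d+O\subseteq K$. Hence $z+td+O\subseteq K$ for all $t\ge1$.

Fix $t_0\ge1$. By Kronecker's theorem, the set $\{\gamma-td:\gamma\in\Gamma\cap Y,\ t\ge t_0\}$ is dense in $Y$. So $0$ is a convex combination of finitely many of its points $\gamma_l-t_ld$ lying in $O$. The points $z+\gamma_l$ belong to $\mathcal P$, and the same combination of them is $z+td$ for some $t\ge t_0$. As $t_0$ is arbitrary, the whole ray lies in $\operatorname{conv}\mathcal P$. ∎

**Proof of Proposition 2.** Put $C=\pi K$. Call a rational affine subspace $E\subseteq\mathbb R^{n_1}$ *good* if $C\cap E$ has an integer point in its interior relative to $E$. We claim that, for every rational affine $E$, finitely many good subspaces cover the integer points of $C\cap E$.

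We use induction on $\dim E$. We may assume that these points affinely span $E$ and that $E$ is not good. A full-dimensional convex set without interior lattice points has finite width in some nonzero dual lattice direction [7]. So the integer points of $C\cap E$ lie in finitely many rational hyperplanes of $E$, to which the induction hypothesis applies.

Now cover $C\cap\mathbb Z^{n_1}$ by good subspaces $E_j$, and let $K_j=K\cap\pi^{-1}E_j$. Since $\pi(\operatorname{rel.int}K_j)=\operatorname{rel.int}(C\cap E_j)$, there is $z_j\in\Lambda\cap\operatorname{rel.int}K_j$. Take $V_j=\operatorname{aff}K_j-z_j$. Then $V_j\subseteq T(z_j)$, and $\pi V_j=E_j-\pi z_j$ is rational. ∎

**Proof of Proposition 3.** Assume $\mathcal P\ne\emptyset$ and put $H=\operatorname{conv}\mathcal P$. If $H$ is closed, then each $U(z)$ is its recession cone by Proposition 1. So 1 implies 2.

For $d\in R\cap V_j$, we have $V_j\subseteq T(z_j)\subseteq T(z_j+d)$, and so $d\in U(z_j)$. Thus 2 implies 3.

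Assume 3. Let $\Phi(z)=(Gz-h,(A_iz-b_i)_i)$, let $\Psi$ be its linear part, and put $\mathcal K=\mathbb R_+^k\times\prod_i\mathbf L^{m_i}$. The set $\Psi\Lambda$ is closed, being the sum of a rational subspace and a group generated by finitely many rational vectors. Hence $\Phi\mathcal P=\mathcal K\cap\Phi\Lambda$ is closed. The rational subspace $\ker\Psi$ lies in every $U(z)$. By Proposition 1, $H$ is stable under adding vectors of $\ker\Psi$ or of any $R\cap V_j$.

Let $x$ be the limit of convex combinations $\sum_{l=0}^n\mu_l^\nu p_l^\nu$ of points of $\mathcal P$. As $\mathcal K$ is closed and pointed, each sequence $\mu_l^\nu\Phi(p_l^\nu)$ is bounded. Pass to a subsequence on which, for each $l$,
$$\mu_l^\nu\to\mu_l,\qquad \mu_l^\nu\Phi(p_l^\nu)\to u_l,\qquad p_l^\nu\in z_{j(l)}+V_{j(l)}.$$

- If $\mu_l>0$, then $u_l=\mu_l\Phi(p_l)$ for some $p_l\in\mathcal P$.
- If $\mu_l=0$, then $u_l\in\mathcal K\cap\Psi V_{j(l)}$, so $u_l=\Psi d_l$ for some $d_l\in R\cap V_{j(l)}$.

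Therefore $x\in\sum_{\mu_l>0}\mu_lp_l+\sum_{\mu_l=0}d_l+\ker\Psi\subseteq H$. ∎

**Proof of Proposition 4.** Let $J$ index the linear constraints that are tight at $z+d$. Then $G_Jz=h_J$ and $G_Jd=0$. If no cone is active, then $T(z+d)=\ker G_J$ is rational, contradicting $d\notin U(z)$.

Let $i$ be the active cone. The rational subspace $M=\ker G_J\cap\ker A_i$ lies in $T(z+d)$, so $d\notin M$ and $A_id\ne0$. By (1), $A_id\in\partial\mathbf L^{m_i}$ and $A_iz-b_i=tA_id$ for some $t\ge0$. By (2), $T(z+d)=M+\mathbb Rd$.

Suppose $t>0$. The rational system $G_Jp=h_J$, $A_ip=b_i$ has the real solution $z-td$, so it has a rational solution $p$. Then $z-p\in td+M$, so $T(z+d)=M+\mathbb R(z-p)$. A positive integer multiple of $z-p$ lies in $\Lambda$. Thus $T(z+d)$ is a lattice subspace, a contradiction. ∎

### 1. Characterization for one cone and a polyhedron

#### Step 1: Rationality on a face

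Call a nonzero $w\in AW_J$ *$J$-rational* if some nonzero multiple of $w$ lies in $A(\Lambda\cap W_J)$. Let $F$ be a rational matrix with kernel $C_J$. We claim that

$$w\text{ is }J\text{-rational}\iff Fw\text{ is a real multiple of a rational vector}.\tag{3}$$

Each $v\in\Lambda\cap W_J$ differs from a rational vector of $W_J$ by an element of $W_J\cap\ker\pi$. Hence $FAv$ is rational, which proves one direction.

Conversely, suppose that $F(tw)$ is rational for some $t\ne0$. Then $F(tw)=FAv$ for a rational $v\in W_J$. So $tw\in Av+C_J$, and clearing the denominators of $v$ proves (3).

**Lemma 5.** *The set $D_J\cap\partial\mathbf L^m$ contains a point that is not $J$-rational if and only if (ii)–(iv) hold.*

*Proof.* We work in the hyperplane $w_m=1$, which meets $\mathbf L^m$ in a unit ball.

If $D_J$ misses the open ball, it can meet the sphere only at its point nearest to the center. That point is rational. If $D_J$ lies in the ball, it can meet the sphere only at vertices, which are rational. So (ii) is necessary. If (iii) fails, then $F(\operatorname{span}D_J)$ is a rational subspace of dimension at most one. So (iii) is necessary by (3).

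Assume (ii) and (iii).

- **Case 1: $\dim D_J=1$.** Write $\operatorname{aff}D_J=\{p+\theta p':\theta\in\mathbb R\}$ with $p,p'$ rational. This line meets the sphere at the two roots of a rational quadratic in $\theta$. They are both rational or both irrational, and by (ii) at least one gives a point of $D_J$. By (iii), $Fp$ and $Fp'$ are independent. Hence, by (3), $p+\theta p'$ is $J$-rational exactly when $\theta\in\mathbb Q$.

- **Case 2: $\dim D_J\ge2$.** The set $\Sigma=\operatorname{aff}D_J\cap\partial\mathbf L^m$ is a sphere of positive radius and positive dimension. The relative interior of $D_J$ has points strictly inside and strictly outside the ball. It therefore contains a nonempty open subset of $\Sigma$. The $J$-rational points lie in the countably many subspaces $F^{-1}(\mathbb Rr)$ with $r$ rational. By (iii), none of these contains $\operatorname{aff}D_J$, so each meets $\Sigma$ in a null set. They cannot cover the open subset. ∎

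#### Step 2: Necessity

Suppose that the hull is not closed. Proposition 3 gives $z\in\mathcal P$ and $d\in R\setminus U(z)$. By Proposition 4, $Az=b$ and $0\ne Ad\in\partial\mathbf L^m$. Since $U(z)$ is a cone, we may scale $d$ so that $(Ad)_m=1$.

Let $J$ index the linear constraints that are tight at $z+d$. Then (i) holds and $Ad\in D_J$. If some $v\in\Lambda\cap W_J$ had $0\ne Av\in\mathbb RAd$, then $T(z+d)=(W_J\cap\ker A)+\mathbb Rv$ would be a lattice subspace. So $Ad$ is not $J$-rational, and Lemma 5 gives (ii)–(iv).

#### Step 3: Sufficiency

Take $z$ as in (i). By Lemma 5, there is $d\in R\cap W_J$ such that $Ad\in\partial\mathbf L^m$ is nonzero and not $J$-rational. By (2), every $v\in\Lambda\cap T(z+d)$ has $Av=0$. Hence $d\notin U(z)$.

By (ii), the rational cone $\{e:Ge\ge0\}$ contains a point with $Ae\in\operatorname{int}\mathbf L^m$. By density and scaling, it contains an integer such point $e$. Then $z+e\in\mathcal P$, and Proposition 4 gives $U(z+e)=R\ne U(z)$. By Proposition 3, the hull is not closed. This proves Theorem 1. ∎

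### 2. Checking closedness for one cone

We use standard facts on linear programming, Hermite normal forms and the sizes of solutions [8].

#### Step 1: Conditions (ii)–(iv) for a given $J$

Let $\Pi=\{d\in W_J:Gd\ge0,\ (Ad)_m=1\}$, so that $D_J=A\Pi$. Linear programming finds $\operatorname{aff}D_J$ and decides whether $D_J$ is empty or bounded. Condition (iii) is a rank computation. As in [1], condition (iv) asks whether a discriminant is a rational square. Whether $D_J$ meets $\operatorname{int}\mathbf L^m$ is decided by a rational convex quadratic program, which can be solved exactly in polynomial time [9].

It remains to decide whether $D_J\not\subseteq\mathbf L^m$. This holds if $D_J$ is unbounded. If $D_J$ is bounded, then $A$ is constant on each minimal face of $\Pi$, and $D_J$ is the convex hull of these values. So we need a minimal face whose value lies outside $\mathbf L^m$. Each minimal face is the solution set of a subsystem of the constraints of $\Pi$ taken with equality.

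#### Step 2: coNP-completeness

A certificate of non-closedness consists of $J$, a solution of polynomial size to the mixed integer linear system (i), and the minimal face of Step 1 when one is needed. Hence closedness is in coNP.

For hardness, let $X\subseteq\{0,1\}^r$ be the feasible set of a binary linear program, and put
$$\mathcal P=X\times\{u\in\mathbb Z^2:(u_1,u_1,u_2)\in\mathbf L^3\}.$$
By Theorem 1, the second factor has a non-closed hull. So $\operatorname{conv}\mathcal P$ is closed exactly when $X=\emptyset$.

#### Step 3: At most $\kappa$ inequalities

The set $J$ found in the necessity proof contains all rows that come from equations. It is therefore enough to try $2^\kappa$ sets $J$. For each, $\Pi$ has at most $2^\kappa$ minimal faces.

To test (i), parametrize the solutions in $\Lambda$ of all its equations, using Gaussian elimination and the Hermite normal form. If solutions exist, the vector of slacks of the inequalities ranges over a set
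$$s_0+M_1\mathbb Z^{r_1}+M_2\mathbb R^{r_2}$$
whose rational data are computed in polynomial time. The matrices have at most $\kappa$ rows. A further Hermite normal form and a choice of basis give $r_1,r_2\le\kappa$.

Whether this set contains a nonnegative vector is a mixed integer linear feasibility problem with at most $\kappa$ integer variables. Lenstra's algorithm [10] solves it in polynomial time. This proves Theorem 2. ∎

### 3. Pure integer intersections

#### Step 1: The characterization

**Lemma 6.** *Let $n_2=0$, $z\in\mathcal P$ and $d\in R$. Then $d\notin U(z)$ if and only if $A_id$ is an irrational boundary vector for some $i\in I(z)$.*

*Proof.* Suppose that such an $i$ exists. For $v\in\mathbb Z^n\cap T(z+d)$, the vector $A_iv$ is rational and lies in $\mathbb RA_id$, so it is zero. Hence $d\notin U(z)$.

Suppose that no such $i$ exists. Let $i$ be active at $z+d$, and put $u=(A_iz-b_i)+A_id$. If $i\notin I(z)$, then by (1) the rational vector $A_iz-b_i$ spans $\mathbb Ru$. If $i\in I(z)$, then $\mathbb Ru=\mathbb RA_id$ is rational by assumption. So $T(z+d)$ is rational by (2), and $d\in U(z)$. ∎

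If $z,z',d$ are as in Theorem 3, then Lemma 6 gives $d\in U(z')\setminus U(z)$. So the hull is not closed.

Conversely, suppose that the hull is not closed. Proposition 3 gives $j$, $z\in\mathcal P$ and $d\in(R\cap V_j)\setminus U(z)$. Take $z'=z_j$. The first condition follows from Lemma 6. The second follows from $d\in T(z')$ and (2).

#### Step 2: The algorithm

Khachiyan and Porkolab [6] proved that one can decide whether a convex set, given by a first order formula over the reals with integer coefficients, contains an integer point. For a system of polynomial inequalities of fixed degree in fixed dimension, their algorithm takes polynomial time.

Enumerate the sign patterns that the coordinates of $(A_iz-b_i)_i$ take on $\mathbb R^n$. These are the cells of a hyperplane arrangement, so the enumeration takes polynomial time for fixed $n$. The set $I(z)$ is constant on each cell. Applying [6] to the intersection of each cell with $K$ computes the family $\{I(z):z\in\mathcal P\}$.

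For each pair $I,I'$ in this family and each $i\in I$, we must decide whether
$$\{A_id:\ d\in R,\ \ A_jd=0\ (j\in I'),\ \ A_id\in\partial\mathbf L^{m_i},\ \ (A_id)_{m_i}=1\}$$
contains a point that is not rational. Equivalently, we ask whether one of its coordinate projections contains an irrational number.

Quantifier elimination describes each projection as a finite union of intervals and algebraic points, in polynomial time for fixed $n$ [11]. We check for a nondegenerate interval, and otherwise test the points for rationality. This proves Theorem 3. ∎

### 4. Undecidability

Fix a $\Sigma_1^0$-complete set $S\subseteq\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is an integer polynomial $f$ such that $a\in S$ exactly when $f(a,\cdot)$ has a zero in positive integers.

Introduce variables for products, and homogenize with a variable $x_1$. This computes from $a$ integer quadratic forms $f_1,\dots,f_p$ in $r$ variables, with $p$ and $r$ independent of $a$, such that $a\in S$ exactly when

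$$f_1(x)=\dots=f_p(x)=0,\qquad x_1=1,\qquad x\in\mathbb Z^r_{\ge1}\tag{4}$$

is solvable. For each class we construct an instance whose hull is non-closed exactly when (4) is solvable. Its numbers of variables and rows are bounded in terms of $p$ and $r$.

#### Step 1: The construction with two cones

A ray on the boundary of both cones will force a relation $w=\lambda s$ and one quadratic equation $Q(s)=0$. Congruences will make $\lambda$ algebraic of high degree. The single equation then splits into all the equations of (4).

Put $N=p+2$ and $\sigma(x)=x_1+\dots+x_r$. Define
$$g_2=-x_1\sigma,\qquad g_e=f_{e-2}-x_1\sigma\quad(3\le e\le N).$$
For $x\in\mathbb Z^r_{\ge1}$, system (4) is equivalent to

$$\sigma(x)+g_e(x)=0\qquad(e=2,\dots,N),\tag{5}$$

because the equation with $e=2$ says that $x_1=1$.

Write $g_e=\sum_{i,j=1}^rc^e_{ij}x_ix_j$ with integer coefficients. Let $\mathcal I=\{*\}\cup\{(i,e):0\le i\le r,\ 1\le e\le N\}$, and define a quadratic form on $\mathbb R^{\mathcal I}$ by

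$$Q(s)=\sum_{e=2}^N\Big(s_*\sum_{i=1}^rs_{i,e}+\sum_{i,j=1}^rc^e_{ij}\,s_{i,1}\,s_{j,e-1}\Big).$$

Each monomial is a difference of two squares of rational linear forms, and each positive integer is a sum of four squares. So we can compute rational matrices $B_1,B_2$, with a bounded number of rows, such that
$$Q(s)=\|B_1s\|^2-\|B_2s\|^2.$$
Appending an identity matrix to both makes them injective. Choose an integer $\beta$ with $\|B_1s\|\le\beta$ on $[0,1]^{\mathcal I}$.

The continuous variables are $w,s\in\mathbb R^{\mathcal I}$ and $y,\eta\in\mathbb R$. For $0\le i\le r$, define the linear forms
$$\nu_{i,1}=w_{i,1},\qquad\nu_{i,e}=w_{i,e}-s_{i,e-1}\quad(2\le e\le N),\qquad\nu_*=w_*-s_{0,N}.$$

The constraints are

$$\|B_1w\|\le y,\qquad\|B_2(w+s)\|\le y+\eta,\tag{6}$$

$$s_*=1,\quad 0\le s\le1,\quad0\le\eta\le\beta,\quad w_*\ge1,\quad\nu_{i,1}\ge1,\quad\nu_{i,e}\ge0,\tag{7}$$

$$\nu_{i,e}\in\mathbb Z\ \ (i\ge1),\qquad\nu_*\in2\mathbb Z,\qquad\nu_{0,e}\in2\mathbb Z\ \ (e\ge2),\qquad\nu_{0,1}\in2+4\mathbb Z.\tag{8}$$

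Each condition in (8) is imposed by a linear equation with its own integer variable. These variables are affine functions of $(w,s,y,\eta)$, so we omit them from the notation. The recession cone is
$$R=\{d:\ d_s=0,\ d_\eta=0,\ d_w\ge0,\ \|B_1d_w\|\le d_y,\ \|B_2d_w\|\le d_y\}.$$

By (7), both $w$ and $w+s$ are nonzero. Thus no point satisfying (7) is at the apex of either cone. In particular, if either conic constraint is deleted, condition (i) of Theorem 1 fails and the hull is closed.

#### Step 2: A non-closed hull gives a solution

By Proposition 3, there are $z=(w,s,y,\eta)\in\mathcal P$ and $d\in R\setminus U(z)$. In particular $(d_w,d_y)\ne0$. By Proposition 4, both cones are active at $z+d$. By (1) and the injectivity of $B_1$ and $B_2$, both are active at $z$, and
$$(d_w,d_y)=\alpha(w,y)=\alpha'(w+s,y+\eta)$$
for some $\alpha,\alpha'>0$.

Put $\lambda=w_*\ge1$. The coordinate $*$ gives $\alpha\lambda=\alpha'(\lambda+1)$, and hence
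$$(w,y)=\lambda(s,\eta).$$
Equality in (6) now reads $\|B_1s\|=\eta=\|B_2s\|$. So $Q(s)=0$.

Let $\tau=1/\lambda$. Then $s_{i,1}=\tau\nu_{i,1}$ and $s_{i,e}=\tau(\nu_{i,e}+s_{i,e-1})$ for $e\ge2$. Therefore

$$s_{i,e}=\nu_{i,e}\tau+\nu_{i,e-1}\tau^2+\dots+\nu_{i,1}\tau^e.\tag{9}$$

Substituting (9) into $\lambda=\nu_*+s_{0,N}$ gives
$$\lambda^{N+1}-\nu_*\lambda^N-\sum_{e=1}^N\nu_{0,e}\lambda^{e-1}=0.$$
By (8), this polynomial satisfies Eisenstein's criterion at $2$. Thus $\lambda$ and $\tau$ have degree $N+1$ over $\mathbb Q$.

Substituting (9) and $s_*=1$ into $Q(s)$ gives an integer polynomial of degree at most $N$ that vanishes at $\tau$. All its coefficients must be zero.

The coefficient of $\tau$ is $\sum_{i\ge1,\,e\ge2}\nu_{i,e}$. Its terms are nonnegative, so they all vanish. Put $x_i=\nu_{i,1}\in\mathbb Z_{\ge1}$ for $i\ge1$. Then (9) becomes $s_{i,e}=x_i\tau^e$, and the polynomial is
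$$\sum_{e=2}^N\big(\sigma(x)+g_e(x)\big)\tau^e.$$
Hence $x$ satisfies (5), and so it solves (4).

#### Step 3: A solution gives a non-closed hull

Let $x$ solve (4), and put $x_0=2$. Choose an even integer $M\ge\max_{0\le i\le r}x_i$, and let $\lambda>M$ satisfy $\lambda=M+2\lambda^{-N}$. By Eisenstein's criterion, $\lambda$ is irrational.

Set $s_*=1$ and $s_{i,e}=x_i\lambda^{-e}$. Then $0\le s\le1$, and $Q(s)=0$ by (5). Put
$$\eta=\|B_1s\|=\|B_2s\|,\qquad (w,y)=\lambda(s,\eta).$$
We have $\nu_{i,1}=x_i$, $\nu_{i,e}=0$ for $e\ge2$, and $\nu_*=M$. So $z=(w,s,y,\eta)\in\mathcal P$.

Let $d\in R$ have $(d_w,d_y)=(s,\eta)$. Both cones are active at $z+d$. By (2), each $v\in T(z+d)$ satisfies $v_w=\alpha s$ and $v_w+v_s=\alpha's$ for some real $\alpha,\alpha'$. The equation $s_*=1$ forces $\alpha=\alpha'$, so $v_s=0$.

If also $v\in\Lambda$, then $\nu_*(v)=\alpha$ and $\nu_{0,1}(v)=2\alpha/\lambda$ are integers. This forces $\alpha=0$. Hence $d\notin U(z)$.

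Increasing $y$ by one gives a point $z'\in\mathcal P$ at which both conic inequalities are strict. They remain strict on $z'+R$, so $U(z')=R$. By Proposition 3, the hull is not closed. This completes the reduction for (a).

#### Step 4: One continuous variable

Let $\ell_1,\dots,\ell_\rho$ be the linear forms $x_i$ and $x_i+x_j$ ($i<j$). Write $2f_e=\sum_j\gamma_{ej}\ell_j^2$ with integer coefficients. Take integer variables $x\in\mathbb Z^r$, $t\in\mathbb Z^\rho$, $u\in\mathbb Z^2$ and one continuous variable $y$, subject to

$$x_1=1,\quad x\ge1,\quad u_2\ge0,\quad\sum_j\gamma_{ej}t_j=0\ \ (e\le p),\quad\ell_j(x)^2\le t_j\ \ (j\le\rho),\tag{10}$$

$$(u_1,u_1,y)\in\mathbf L^3,\qquad\sum_j\ell_j(x)^2\le u_2-y+\sum_jt_j.\tag{11}$$

We write each constraint of the form $\|\ell\|^2\le\xi$ as the Lorentz constraint on $(2\ell,\xi-1,\xi+1)$. When it is active, its contribution to (2) is the rational system $\ell(v)=0$, $\xi(v)=0$. Indeed, comparing the last two coordinates shows that the multiplier in (2) is zero.

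- **Case 1: (4) has a solution $x$.** Let $z$ have $t_j=\ell_j(x)^2$, $u=0$ and $y=0$. Let $d\in R$ have $d_{u_1}=1$, $d_{u_2}=d_y=\sqrt2$, and all other entries zero. All conic constraints are active at $z+d$. So each $v\in T(z+d)$ has $v_t=0$ and $v_{u_2}=v_y=\sqrt2\,v_{u_1}$. If $v\in\Lambda$, this gives $v_{u_1}=0$. Hence $d\notin U(z)$.

  Obtain $z'\in\mathcal P$ from $z$ by setting $y=1$ and $u_2=2$. Neither constraint in (11) is active at $z'+d$. So $T(z'+d)$ is rational and $d\in U(z')$. The hull is not closed.

- **Case 2: (4) has no solution.** Let $z\in\mathcal P$ and $d\in R$. If both constraints in (11) were active at $z+d$, they would be active at $z$ by (1). Then
$$\sqrt2\,|u_1|=y=u_2+\sum_j\big(t_j-\ell_j(x)^2\big).$$
The right side is a sum of nonnegative integers. So $u_1=0$ and every term vanishes, which makes $x$ a solution of (4). Thus at most one constraint in (11) is active at $z+d$.

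  If the first is inactive, or has value zero, then $T(z+d)$ is rational. Otherwise it contributes the equation $v_y=\pm\sqrt2\,v_{u_1}$, and the other equations in (2) are rational and do not involve $v_y$. In either case $\pi T(z+d)$ is rational, so $d\in U(z)$. Hence $U(z)=R$ for all $z\in\mathcal P$, and the hull is closed.

This completes the reduction for (b).

#### Step 5: Non-closedness is recursively enumerable

**Lemma 7.** *Let $X$ be a semialgebraic set defined over $\mathbb Q$, and let $\xi\in X$. Then $X$ contains a point with algebraic coordinates that satisfy exactly the same $\mathbb Q$-linear relations as the coordinates of $\xi$.*

*Proof.* Write $\mathbb Q(\xi)=\mathbb Q(t)(\theta)$, where $t=(t_1,\dots,t_e)$ is algebraically independent and $\theta$ has a monic minimal polynomial $\mu(t,\cdot)$ with coefficients in $\mathbb Q[t]$. We may assume $e\ge1$. Choose $0\ne\delta\in\mathbb Q[t]$ with $\delta\xi_j\in\mathbb Q[t,\theta]$ for all $j$.

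The root $\theta$ is simple, so for $t'$ near $t$ the polynomial $\mu(t',\cdot)$ has a real root $\theta'$ near $\theta$. The substitution $(t,\theta)\mapsto(t',\theta')$ defines a homomorphism $\varphi:\mathbb Q[t,\theta,1/\delta]\to\mathbb R$. The point $\xi'=\varphi(\xi)$ satisfies every rational polynomial equation that $\xi$ satisfies. For $t'$ close enough to $t$, the polynomials defining $X$ also keep their nonzero signs. So $\xi'\in X$.

Consider a nonzero element $\zeta=\delta\sum_jc_j\xi_j$ with $c$ rational. Its norm is the determinant of multiplication by $\zeta$ on the free $\mathbb Q[t]$-module $\mathbb Q[t,\theta]$. This is a nonzero polynomial in $t$ whose degree has a bound $\Delta$ independent of $c$. By the Cayley–Hamilton theorem, it is divisible by $\zeta$ in $\mathbb Q[t,\theta]$.

Choose the $t_i'$ successively to be real algebraic, close to $t_i$, and of degree greater than $\Delta$ over $\mathbb Q(t_1',\dots,t_{i-1}')$. Then none of these norms vanishes at $t'$. So $\varphi(\zeta)\ne0$, and no new linear relation appears. ∎

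Let $Y(d)$ be the smallest rational subspace containing $\pi d$. It depends only on the $\mathbb Q$-linear relations among the coordinates of $\pi d$. For $z\in\mathcal P$ and $d\in R$,

$$d\in U(z)\iff Y(d)\subseteq\pi T(z+d).\tag{12}$$

The forward implication holds because $\pi\operatorname{span}(\Lambda\cap T(z+d))$ is rational. For the converse, $T(z+d)\cap\pi^{-1}Y(d)$ is a lattice subspace containing $d$.

By Proposition 3, the hull is non-closed exactly when there is a triple $(z,z',d)$ with $z,z'\in\mathcal P$ and $d\in U(z')\setminus U(z)$. Given one, fix the integer vectors $\pi z,\pi z'$ and the subspace $Y=Y(d)$. The triples with these integer parts that satisfy
$$z,z'\in K,\qquad d\in R,\qquad Y\subseteq\pi T(z'+d),\qquad Y\not\subseteq\pi T(z+d)$$
form a semialgebraic set over $\mathbb Q$. By Lemma 7 and (12), some algebraic triple also witnesses non-closedness.

Algebraic triples can be enumerated. For each of them, $Y(d)$ is computable and (12) is decidable. So non-closedness is recursively enumerable. Together with the two reductions, this proves Theorem 4. ∎
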